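# Ziv-Zakai-Type Bounds for DOAs Estimation, with Matching Rates for Incoherent Sources on Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Explicit Ziv-Zakai bounds (ZZBs) for several directions of arrival (DOAs) interpolate between a prior term and a Cramér-Rao term, but they come without matching upper bounds. We study the mean square error (MSE) of the sorted DOAs of $K$ Gaussian sources placed independently and uniformly in a sector that excludes endfire. For any linear array and hybrid coherent/incoherent sources, we prove an explicit lower bound with the exact limit at low signal-to-noise ratio (SNR). We then prove further lower bounds caused by unresolved incoherent sources. For a half-wavelength uniform linear array with $M>K$ sensors, equal-power incoherent sources and $T\ge T_0$ snapshots, we prove matching upper bounds, uniformly in $M$, $T$ and SNR outside a threshold window of bounded width in dB. The match is up to constants, which also enter the exponents of two exponential terms. These constants and $T_0$ depend only on $K$ and the sector. In this setting the minimum MSE decays as $\mathrm{SNR}^{-1}$ for one source, $\mathrm{SNR}^{-3/4}$ for two, and $\mathrm{SNR}^{-1/2}$ for three or more.

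**Index Terms**—Directions-of-arrival estimation, mean square error, order statistics, resolution, Ziv-Zakai bound.

## I. Introduction

Radar, sonar and communication receivers often have to locate several sources with one array, and lower bounds on the MSE show how well this can be done. The Cramér-Rao bound (CRB) [1] describes small errors at a fixed configuration. The ZZB [2], [3] uses hypothesis tests under a prior, so it also accounts for large errors.

An explicit ZZB for one source was given in [4]. Zhang, Shi and Gu [5] extended it to $K$ sorted DOAs with a uniform prior of width $\zeta$, and later to two-dimensional DOAs with coauthors [6]. The main result of [5] is

$$
\mathrm{MSE}\ge 2P_{\rm L}\frac{K\zeta^2}{(K+1)^2(K+2)}+\Gamma_{3/2}(\tilde u)\frac{\mathrm{Tr}\{J^{-1}\}}{K},\tag{1}
$$

where $J$ is the Fisher information matrix and $2P_{\rm L}$, $\Gamma_{3/2}(\tilde u)$ are SNR-dependent weights. Its derivation approximates the test error and accounts for sorting by a correction factor. Closely located sources are left for future work there.

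Xiao and Slock [7] obtained an approximate benchmark of similar form for line spectra. Bakhshizadeh Mohajer, Tuninetti and Barletta [8] proved a rigorous two-term ZZB and showed that the prior average of the CRB diverges when no minimum spacing is imposed. These works give no matching upper bound. Wen, Lu, Jiang and Chui [9] did obtain matching Bayesian bounds, for a different problem: one cluster of prescribed scale, with comparable spacings and amplitudes that stay fixed during the observation. Stability results for prescribed clusters appear in [10], [11].

Three difficulties remain for the model of [5].

- For $K\ge3$, neither (1) nor the bound of [8] reaches the prior variance at low SNR.
- Independent DOAs form clusters at every scale, including clusters within clusters.
- An estimator may find every occupied direction and still assign the wrong number of sources to each.

In this paper we address all three. Theorem 1 is an explicit inequality for the full hybrid model with the exact low-SNR limit. Theorem 2 gives the terms due to clusters and to wrong multiplicities. Theorem 3 shows that no term is missing for equal-power incoherent sources on a half-wavelength uniform linear array (ULA), provided $M>K$, $T\ge T_0$ and the SNR is outside a bounded threshold window. It also treats unknown powers when $K\ge3$.

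Several of our tools have precedents. Multiple hypotheses are used in [3], nonlinear pairings in [12], and data processing to isolate a source in [8]. Moment-cancelling perturbations appear in [10], [13], and paths that preserve prior mass in [9]. Localized trigonometric interpolants are used in [14], and stability of clustered polynomial roots is applied to estimation in [15].

Table I lists the notation. Section II gives the model and Section III the testing inequality. Section IV derives the bounds, Section V compares them with earlier ones, and Section VI concludes. The longer proofs are in the appendices.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $v^*$ | Conjugate transpose |
| $\langle u\rangle$ | $\min(1,\lvert u\rvert)$ |
| $x_{(k)}$ | $k$-th smallest entry of $x$ |
| $c,C$ | Positive constants depending only on $K$, the sector, and the power ratio $\kappa$ below |
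| $\lesssim,\gtrsim,\asymp$ | Comparison up to such constants |
| $F[\xi_1,\dots,\xi_m]$ | Divided difference of $F$ |

## II. Signal Model and MSE

A linear array has sensors at $0=d_1<\dots<d_M$ and steering vector $a(\theta)=(e^{-j2\pi d_i\sin\theta/\lambda})_{i\le M}$. It observes

$$
z(t)=\sum_{k=1}^K a(\theta_k)s_k(t)+n(t),\qquad t=1,\dots,T.\tag{2}
$$

**Assumption 1.** Given the parameters, the snapshots are independent, $n(t)\sim\mathcal{CN}(0,I)$, and $s_k(t)\sim\mathcal{CN}(0,\eta_k)$ with $\eta_k>0$. The first $L$ sources are coherent, $s_k=\beta_ks_1$, while $s_1,s_{L+1},\dots,s_K$ and $n$ are independent. Fully incoherent sources correspond to $L=1$.

**Assumption 2.** The DOAs are independent and uniform on $[\vartheta_{\min},\vartheta_{\max}]\subset(-\pi/2,\pi/2)$, an interval of length $\zeta$.

**Assumption 3.** All parameters except the DOAs are known, unless stated otherwise.

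As in [5], the error is measured after sorting:

$$
\mathrm{MSE}=\frac1K\sum_{k=1}^K\mathbb E\big(\hat\theta_{(k)}-\theta_{(k)}\big)^2 .\tag{3}
$$

Its minimum over all estimators, the MMSE, is attained by the posterior mean of the sorted DOAs.

For a reference SNR $\eta$, define the array SNR, the effective number of snapshots and the aperture by

$$
\rho=M\eta,\qquad T_e=1+T\Big(\frac{\rho}{1+\rho}\Big)^2,\qquad M_a=1+\frac{2d_M}{\lambda}.
$$

A ULA always has half-wavelength spacing here, so that $M_a=M$.

## III. ZZB Preliminaries

We call $x_k=\pi M_a\sin\theta_k$ the *nodes*. They are independent, with density $\asymp1/M_a$ on an interval $\mathcal I$ of length $\asymp M_a$. Node distances are $\asymp M_a$ times angular distances.

The *response* of $v\in\mathbb C^M$ is $f_v(u)=\sum_i v_ie^{j2d_iu/(\lambda M_a)}$. It satisfies

$$
f_v(x_k)=a(\theta_k)^*v,\qquad |f_v^{(l)}(u)|\le\sqrt M\|v\|\quad(u\in\mathbb R,\ l\ge0).\tag{4}
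$$

Let $R$ be the covariance of a snapshot. Then $v^*Rv$ is the sum of $\|v\|^2$, a term $\eta_k|f_v(x_k)|^2$ for each source independent of all others, and a nonnegative term from the coherent group, if there is one. Define

$$
\Delta(R,R')=\max_{v\ne0}\Big|\ln\frac{v^*Rv}{v^*R'v}\Big|,
$$

and write $\Delta_V$ when $v$ is restricted to a subspace $V$.

**Lemma 1.** Let $\Psi$ be a bimeasurable bijection from a set $\mathcal A$ of parameter values onto another such set, which reduces the prior mass of any subset by at most a constant factor. Suppose that for every $p\in\mathcal A$ the sorted nodes of $p$ and $\Psi(p)$ differ by at least $\ell$ in some coordinate, and that $\Delta(R_p,R_{\Psi(p)})\le\tau\lesssim1$. Then

$$
\mathrm{MSE}\gtrsim\Pr(\mathcal A)\,(\ell/M_a)^2e^{-CT\tau^2}.
$$

*Proof.* For any estimate, the losses at $p$ and $\Psi(p)$ have sum $\gtrsim(\ell/M_a)^2$. The two data densities satisfy $\int\min(f_p,f_{\Psi(p)})\ge\frac12e^{-\mathrm{KL}}$ [16, Lemma 2.6]. Here $\mathrm{KL}=T\sum_i(\lambda_i-1-\ln\lambda_i)$, where the $\lambda_i$ are the generalized eigenvalues of the two covariances. At most $2K$ of them differ from one, so $\mathrm{KL}\lesssim T\tau^2$. Integrate the sum of the two risks over $\mathcal A$. ∎

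The quantity $\sum_k|x_{(k)}-y_{(k)}|$ equals the $L^1$ distance between the counting functions of $x$ and $y$. Nodes that $\Psi$ leaves fixed can therefore be ignored when finding $\ell$, at the cost of a factor $K$.

## IV. Derivation of the Bounds for DOAs Estimation

### A. Explicit Bound for the A Priori and Transition Regions

For an integer $H\ge2$, put $\varphi_i(u)=\vartheta_{\min}+u+i\zeta/H$ and

$$
\Lambda_H=\sup_{0\le u\le\zeta/H}\Big\|\sum_{i=0}^{H-1}a(\varphi_i(u))a(\varphi_i(u))^*\Big\|\le HM,\qquad \varrho=\Lambda_H\sum_{k=1}^K\eta_k .
$$

Let $G_i\sim\mathrm{Gamma}(T,1)$ and $X_i\sim\mathcal N(0,1)$ be independent, and define

$$
P_{\rm in}=\Pr\Big\{(1+\varrho)G_0<\max_{1\le i<H}G_i\Big\},\qquad
P_{\rm co}(g)=\Pr\Big\{\sqrt{2\varrho g}+X_0<\max_{1\le i<H}X_i\Big\}.
$$

These are the error probabilities of noncoherent and coherent $H$-ary orthogonal signalling. Set $P_H=P_{\rm in}$ if $L=1$, and $P_H=\mathbb E\min\{P_{\rm in},P_{\rm co}(G_0)\}$ if $L\ge2$.

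**Theorem 1.** For every linear array, all $K,L,T,\eta_k$ and every $H\ge2$,

$$
\mathrm{MSE}\ge\frac{H}{H-1}\,P_H\,\zeta^2\Big[\frac1{6(K+1)}-\frac1{12H^2}\Big].\tag{5}
$$

As all $\eta_k\to0$, the supremum of (5) over $H$ tends to $\zeta^2/(6(K+1))$, the MSE of the best constant estimator.

*Proof.* Write $\theta_k=\varphi_{I_k}(U_k)$, with independent uniform offsets $U_k$ and cell indices $I_k$. Consider an observer who is given $U$, the waveform $s_1$ if $L\ge2$, and

$$
z_{k,i}(t)=1\{i=I_k\}s_k(t)+n_{k,i}(t),
$$

where the $n_{k,i}(t)\sim\mathcal{CN}(0,\eta_k/\varrho)$ are independent. The vector $\sum_{k,i}a(\varphi_i(U_k))z_{k,i}(t)$ has the signal part of (2), and its noise covariance is at most $I$. By adding independent noise, the observer can simulate (2). It suffices to bound this observer's MMSE.

Condition on $U$, and on $s_1$ if it is given. The $K$ channels $I_k\mapsto Z_k=(z_{k,i}(t))_{i,t}$ are then independent, and each is invariant under permutations of the cells. Hence the operator $g\mapsto\mathbb E[\mathbb E[g(I_k)|Z_k]\,|I_k]$ acts on zero-mean functions as a scalar $1-q_k\in[0,1]$. Its diagonal entries are

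$$
1-q_k\frac{H-1}H=\mathbb E\sum_i\Pr(I_k=i|Z_k)^2\le\mathbb E\max_i\Pr(I_k=i|Z_k).
$$

So $q_k$ is at least $H/(H-1)$ times the minimum decision error in channel $k$. That error is $P_{\rm in}$ for an incoherent source, and $P_{\rm co}(\sum_t|s_1(t)|^2/\eta_1)$ for a coherent one.

The tensor product of the $K$ operators has norm at most $1-\min_kq_k$ on zero-mean functions. Thus the expected posterior variance of any function of $(I_1,\dots,I_K)$ is at least $\min_kq_k$ times its variance. Since $s_1$ is independent of $U$,

$$
\mathrm{MSE}\ge\frac{HP_H}{H-1}\cdot\frac1K\sum_k\mathbb E\,\mathrm{Var}(\theta_{(k)}|U).
$$

The uniform order statistics have total variance $K\zeta^2/(6(K+1))$. Sorting is 1-Lipschitz in the Euclidean norm, and so is the map $U\mapsto(\mathbb E[\theta_{(k)}|U])_k$. The total variance of the latter vector is therefore at most $K\zeta^2/(12H^2)$. The law of total variance gives (5).

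For fixed $H$, $P_H\to(H-1)/H$ as the SNRs vanish. Letting $H\to\infty$ proves the last claim. ∎

### B. Bounds for Unresolved Sources

*Example 1.* Compare two sources near $0^\circ$ and one near $30^\circ$ with one source near $0^\circ$ and two near $30^\circ$. The middle order statistic differs by $30^\circ$. If the close pair is unresolved, only the two received powers distinguish the scenes. Random waveforms limit the relative accuracy of a power estimate to order $T^{-1/2}$, however high the SNR is.

The first quantity below measures this effect. The second measures the error within a group of $r$ sources that lies inside a cluster of $m$ sources:

$$
B_{\rm S}(\gamma)=\frac{e^{-\gamma T_e}}{M_a\sqrt{1+\rho}},\qquad
B_{m,r}=\frac{T_e^{-(r+1)/(2r)}}{\big[M_a(1+\rho)^{1/\nu_{m,r}}\big]^{m+1}},\tag{6}
$$

where $\nu_{m,1}=2m$, and $\nu_{m,r}=2m-r$ for $2\le r\le m$.

**Theorem 2.** Let $K_0=K$ if $L=1$ and $K_0=K-L$ otherwise. Suppose the $K_0$ sources that are independent of all others have SNRs in $[\eta,\kappa\eta]$. For every linear array, every $T\ge1$ and every $\eta>0$,

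$$
\mathrm{MSE}\gtrsim1\{K_0\ge3\}B_{\rm S}(C)+\sum_{m=1}^{K_0}\sum_{r=1}^mB_{m,r}.\tag{7}
$$

*Proof.* It suffices to prove each term separately. Relabel these sources as $1,\dots,K_0$. The terms $B_{m,r}$ are derived in Appendix A.

For $B_{\rm S}$, take two subintervals of $\mathcal I$ whose lengths, mutual distance and distances to the ends of $\mathcal I$ are all $\asymp M_a$. Let $\mathcal A$ be the event that $x_2$ lies in the first, $x_3$ lies in the second, and $|x_1-x_2|\le c(1+\rho)^{-1/2}$. Then $\Pr(\mathcal A)\asymp1/(M_a\sqrt{1+\rho})$. Let $\Psi$ replace $x_1$ by $x_1-x_2+x_3$, so that $\ell\asymp M_a$.

Let $R_0$ be the covariance without source 1, and normalize $v^*R_0v=1$. By (4), $\phi=\sqrt\eta f_v$ satisfies $|\phi|,|\phi'|\le\sqrt\rho$. Also $|\phi(x_2)|,|\phi(x_3)|\le1$. Hence $|\phi|^2\lesssim\min(1,\rho)$ at both positions of source 1. Both covariances thus lie between $R_0$ and $(1+C\min(1,\rho))R_0$. Lemma 1 applies with $T\tau^2\lesssim T_e$. ∎

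### C. Tightness for Uniform Linear Arrays

Define the threshold level and the outlier term by

$$
\rho_*=\sqrt{\frac{\ln M}T}+\frac{\ln M}T,\qquad
B_{\rm O}(\gamma)=\Big[1+\Big(\frac{\rho}{1+\rho_*}\Big)^2\Big]^{-\gamma T},
$$

and let

$$
B(\gamma)=B_{\rm O}(\gamma)+1\{K\ge3\}B_{\rm S}(\gamma)+\sum_{m=1}^K\sum_{r=1}^mB_{m,r}.\tag{8}
$$

**Theorem 3.** There are constants $T_0,c,C>0$, depending only on $K$ and the sector, such that the following hold for $K$ incoherent sources, every ULA with $M>K$, and every $T\ge T_0$.

(a) If all $\eta_k=\eta$ and $\rho\ge C\rho_*$, then

$$
c\,B(C)\le\mathrm{MMSE}\le C\,B(c).\tag{9}
$$

(b) Suppose $K\ge3$ and the $\eta_k$ are unknown and uniform on $[\eta,3\eta]$, independently of each other and of the DOAs. If $\rho\ge C\rho_*$, then (9) holds with $B(\gamma)$ replaced by

$$
B_{\rm O}(\gamma)+\frac1{M(T\rho^2)^{1/4}}.\tag{10}
$$

(c) In either power model, $\mathrm{MMSE}\asymp1$ when $\rho\le c\rho_*$.

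The lower bounds follow from Theorem 2 and Appendix B. The upper bounds are proved in Appendix C. That appendix also shows, for any SNRs in $[\eta,\kappa\eta]$ and $\rho\ge C\rho_*$, that

$$
\mathrm{MMSE}\lesssim B_{\rm O}(c)+\sum_{m=1}^K\frac{(T\rho^2)^{-(m+1)/(4m)}}{M^{m+1}}+\frac{1\{K\ge3\}}{M(T\rho^2)^{1/4}}.\tag{11}
$$

**Corollary 1.** Fix a ULA with $M>K$ and let the sources be incoherent. For fixed $T\ge T_0$ and known SNRs in $[\eta,\kappa\eta]$, as $\eta\to\infty$,

$$
\mathrm{MMSE}=\begin{cases}\Theta(\eta^{-1}),&K=1,\\ \Theta(\eta^{-3/4}),&K=2,\\ \Theta(\eta^{-1/2}),&K\ge3.\end{cases}\tag{12}
$$

Here $T_0$ may also depend on $\kappa$. For fixed $\eta$ and $T\to\infty$, the MMSE is $\Theta(T^{-(K+1)/(2K)})$ in model (a) and $\Theta(T^{-1/4})$ in model (b).

*Proof.* Enlarge $T_0$ so that $B_{\rm O}(c)=O(1/\eta)$. The upper bounds in (12) then follow from (11). The lower bounds are $B_{1,1}$, $B_{2,1}$ and $B_{\rm S}$, respectively. As $T\to\infty$, the dominant terms are $B_{K,K}$ in (8) and the second term in (10). ∎

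## V. Comparisons

*A priori region.* Table II lists the zero-SNR limits. The limit of (5) is exact and equals $(K+1)(K+2)/(6K)$ times that of (1). The value itself is the known prior variance, and [7] inserts it as a correction. Theorem 1 reaches it through an inequality valid at every SNR, which the coordinatewise binary ZZB cannot do for $K\ge2$ [8]. We do not claim that (5) exceeds the earlier expressions at every SNR.

**Table II. Zero-SNR limits divided by $\zeta^2$**

| $K$ | Bound (1) | Bound of [8] | Theorem 1 |
|---|---|---|---|
| 2 | $1/18$ | $1/24$ | $1/18$ |
| 5 | $5/252$ | $1/84$ | $1/36$ |
| 11 | $11/1872$ | $1/312$ | $1/72$ |

*Transition region.* The weight $P_{\rm L}$ in (1) depends on $M$ only through the products $M\eta_k$. Theorem 3 places the threshold at $\rho\asymp\rho_*$, which grows with $\ln M$. Competition among many noise peaks is familiar from threshold analyses of maximum likelihood [17]. Here it limits every estimator.

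*Asymptotic region.* Above the threshold, $B_{1,1}\asymp(1+\rho)/(M^2T\rho^2)$ has the order of the single-source CRB. For $K\ge2$, (12) shows that the MMSE exceeds this order by an unbounded factor as $\eta\to\infty$. In model (b) it exceeds it by a factor $\gtrsim M$ throughout $\rho\ge C\rho_*$, because $(1+\rho)T_e\ge2\sqrt{T\rho^2}$.

*Remark.* These statements concern the independent prior under which (1) was derived. The simulations in [5] impose a minimum separation, which removes the close clusters responsible for the new terms.

## VI. Conclusions

We proved lower bounds on the sorted DOA error for arbitrary linear arrays. For equal-power incoherent sources on a ULA with $M>K$ and $T\ge T_0$, outliers, wrong multiplicities and nested clusters together account for the MMSE, in the sense of Theorem 3. The constants in Theorems 2 and 3, including $T_0$, have not been evaluated. We have not determined the MMSE inside the window $c\rho_*<\rho<C\rho_*$, nor proved upper bounds for coherent sources or for $K\ge M$.

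## Appendix A. Derivation of the Terms $B_{m,r}$

Fix $1\le r\le m\le K_0$. For small constants $c_0,c_1$, put

$$
D=c_0(1+\rho)^{-1/\nu_{m,r}},\qquad\delta=c_1T_e^{-1/(2r)}.
$$

For a center $u_0$, write $x_k=u_0+D\xi_k$ for $k\le m$, and consider the box

$$
|\xi_k-k\delta|<\delta/4\quad(k\le r),\qquad|\xi_k-k|<c_1\quad(r<k\le m).
$$

The other sources stay fixed. We construct a flow in this box that changes the covariance very little.

*Construction of the flow.* Let

$$
w(\xi)=\prod_{k\le m}(\xi-\xi_k),\qquad q(\xi)=\prod_{r<k\le m}(\xi-\xi_k),\qquad W(\xi)=\xi q(\xi).
$$

The degree of $W$ is $p=m-r+1$. We seek a real polynomial $h$ of degree less than $m$ such that $\mathcal L(F)=(hF')[\xi_1,\dots,\xi_m]$ satisfies

$$
\mathcal L(W\xi^i)=1\{i=m-1\},\qquad0\le i<m.\tag{13}
$$

This is a linear system whose entries are polynomials in the nodes. We check that it is nonsingular at the base point $(0,\dots,0,r+1,\dots,m)$.

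The pairing $(h,g)\mapsto(hg)[\xi_1,\dots,\xi_m]$ is nondegenerate on polynomials modulo $w$, since the divided difference of $\xi^i$ is zero for $i<m-1$ and one for $i=m-1$. It remains to see that $g\mapsto(Wg)'\bmod w$ is injective for $\deg g<m$. If $w=\xi^rq$ divides $(\xi qg)'$, then $g$ vanishes at the roots of $q$ and to order $r$ at zero. So $g=0$.

Thus $h$ exists and depends smoothly on the nodes near the base point. At that point, (13) applied to the monic polynomial $\xi^{r-1}q$ gives, by residues, $1=\mathcal L(\xi^rq^2)=rq(0)h(0)$. Hence $|h(\xi_k)|\asymp1$ for $k\le r$ throughout the box, if $c_1$ is small.

Define the flow by

$$
\dot\xi_k=\frac{\eta\,h(\xi_k)}{\eta_k\,w'(\xi_k)},\qquad k\le m.
$$

In the coordinates $(\xi_1/\delta,\dots,\xi_r/\delta,\xi_{r+1},\dots,\xi_m)$ the box is fixed. In these coordinates, $\delta^r$ times the vector field has bounded $C^1$ norm, and its first component is bounded away from zero. Running the flow for time $c_2\delta^r$, with $c_2$ small, therefore maps the concentric half-size box injectively into the box. The Jacobian is $\asymp1$, and $x_1$ moves by $\asymp\delta D$.

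*Change of the covariance.* At a given time, normalize $v^*Rv=1$ and put $\phi(\xi)=\sqrt\eta f_v(u_0+D\xi)$. Then

$$
\frac d{dt}\ln v^*Rv=\mathcal L(|\phi|^2),\qquad|\phi(\xi_k)|\le1,\qquad|\phi^{(l)}|\le\sqrt\rho D^l.
$$

By the Hermite–Genocchi formula, a divided difference of order $l$ is an average of the $l$-th derivative divided by $l!$. So $|\mathcal L(F)|\lesssim\|F\|_{C^m}$, with the norm taken on $[-1,m+1]$. For $\rho\le1$ this gives $|\mathcal L(|\phi|^2)|\lesssim\rho$.

Let $\rho\ge1$, so that $\sqrt\rho D^m\le1$. The Lagrange polynomials of $\xi_1,\dots,\xi_m$ are bounded at zero, so interpolation gives $|\phi(0)|\lesssim1+\sqrt\rho D^m\lesssim1$. Now interpolate at the roots of $W$:

$$
\phi=\phi_0+W\phi_1.
$$

Here $\phi_0$ has degree less than $p$ and bounded coefficients, and $|\phi_1^{(l)}|\lesssim\sqrt\rho D^{p+l}$. We apply $\mathcal L$ to the three terms of

$$
|\phi|^2=|\phi_0|^2+2W\,\mathrm{Re}(\bar\phi_0\phi_1)+W^2|\phi_1|^2 .
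$$

- The first contributes $O(1)$.
- In the second, (13) annihilates the Taylor terms of $\phi_1$ of degree at most $r-2$. The remainder contributes $\lesssim\sqrt\rho D^{p+r-1}=\sqrt\rho D^m\le1$.
- In the third, (13) annihilates the Taylor terms of $|\phi_1|^2$ of degree at most $r-3$. The remainder contributes $\lesssim\rho D^{2p+\max(r-2,0)}=\rho D^{\nu_{m,r}}\le1$.

For every $\rho$, the covariances at the two ends of the flow are thus within $\tau\lesssim\min(1,\rho)\delta^r$, and $T\tau^2\lesssim1$.

*Prior mass.* Let $u_0$ range over a grid of spacing $\delta D$ in the middle half of $\mathcal I$. The resulting boxes are disjoint, and the half-size boxes have total prior mass $\asymp M_a^{1-m}(\delta D)^{r-1}D^{m-r}$. Lemma 1 with $\ell\asymp\delta D$ gives

$$
\mathrm{MSE}\gtrsim\delta^{r+1}(D/M_a)^{m+1}\asymp B_{m,r}.\qquad∎
$$

## Appendix B. Remaining Lower Bounds in Theorem 3

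*The outlier term and part (c).* Use Theorem 1 with $H=M$, after revealing the powers if they are unknown. The bracket in (5) is $\gtrsim1$ because $M>K$.

The large sieve [18] states that $\sum_i|\sum_{l<M}v_le^{2\pi jl\alpha_i}|^2\le(M+1/\delta)\|v\|^2$ when the $\alpha_i$ are $\delta$-separated modulo one. Our frequencies $\frac12\sin\varphi_i(u)$ have separation $\gtrsim1/M$. Hence $\Lambda_M\lesssim M$ and $\varrho\lesssim\rho$.

Let $G\sim\mathrm{Gamma}(T,1)$. Both $\Pr(G\ge T)$ and $\Pr(G\le T)$ are bounded below uniformly in $T$, by the central limit theorem. The Kullback–Leibler divergence of $bG$ from $G$ is $T(b-1-\ln b)$. Data processing therefore gives

$$
\Pr(G\ge bT),\ \Pr(G\le bT)\ \gtrsim\ e^{-CT(b-1-\ln b)},\qquad b>0.\tag{14}
$$

Since $T\min(\rho_*,\rho_*^2)\le4\ln M$, (14) gives $\Pr\{G\ge(1+c_1\rho_*)T\}\gtrsim1/M$ for small $c_1$. The maximum of $M-1$ copies exceeds this level with probability $\gtrsim1$. Therefore

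$$
P_{\rm in}\gtrsim\Pr(G\le bT),\qquad b=\frac{1+c_1\rho_*}{1+\varrho}.
$$

If $b\ge1$, this is $\gtrsim1$. That case includes $\rho\le c\rho_*$ and proves (c), as $\mathrm{MMSE}\le\zeta^2$. Otherwise $z=1/b-1\lesssim\rho/(1+\rho_*)$ and $b-1-\ln b\lesssim\ln(1+z^2)$. Then (14) gives $\mathrm{MMSE}\gtrsim B_{\rm O}(C)$.

*Unknown powers.* Describe sources 1 and 2 by

$$
b=\frac{\eta_1+\eta_2}\eta,\qquad t=\frac{\eta_1}{\eta_1+\eta_2},\qquad\bar x=tx_1+(1-t)x_2,\qquad\delta=x_1-x_2.
$$

Let $\mathcal A$ be the set where $b,\eta_3/\eta\in[2.5,3]$, $t\in[0.45,0.55]$, $|\delta|\le c(T\rho^2)^{-1/4}$, and $\bar x,x_3$ lie in the two subintervals used for Theorem 2. Since $T\rho^2\gtrsim1$, this set is admissible, and $\Pr(\mathcal A)\asymp M^{-1}(T\rho^2)^{-1/4}$.

Let $\Psi$ exchange $(b,\bar x)$ with $(\eta_3/\eta,x_3)$ and keep $(t,\delta)$. It changes prior mass by a bounded factor, and $\ell\asymp M$. Merging the close pair at its centroid gives the same covariance in both scenes. By (4) and a second-order Taylor expansion, merging changes $v^*Rv$ by $\lesssim\rho\delta^2\|v\|^2\lesssim T^{-1/2}\|v\|^2$. Since $R\succeq I$, Lemma 1 applies with $\tau\lesssim T^{-1/2}$. This gives the second term of (10). ∎

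## Appendix C. Upper Bounds in Theorem 3

Throughout, the array is a ULA with $M>K$, the sources are incoherent with SNRs in $[\eta,\kappa\eta]$, and $\rho\ge C\rho_*$. In particular $T\rho^2\gtrsim1$. Put $\sigma=\rho^{-1/2}$.

Given the data, draw a conditionally independent copy of the nodes, powers, waveforms and noise. Call its nodes $y$. The original and the copy are exchangeable and produce the same data. Almost surely the $2K$ nodes are distinct. Let

$$
\omega=\max_k|x_{(k)}-y_{(k)}|,
$$

and let $\chi$ be the Hausdorff distance between the two node sets. A posterior variance is half the mean squared difference of two posterior draws, so

$$
\mathrm{MMSE}\lesssim M^{-2}\,\mathbb E\,\omega^2.\tag{15}
$$

Between a pair $x_{(k)},y_{(k)}$ attaining $\omega$ there is a *cut point* at distance at least $\omega/(4K)$ from all nodes. The numbers of $x$-nodes and $y$-nodes to its left differ.

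### 1. Nulling filters

Let $n_0=\max(1,\lfloor M/(100K)\rfloor)$. For each integer $k$ there is $n(k)\in\{1,\dots,n_0\}$ such that

$$
|e^{jn(k)t/M}-1|\gtrsim\langle t\rangle\quad\text{whenever }|t-k|\le1,\ |t|\le|\mathcal I|.
$$

Indeed, $|\mathcal I|/M$ is a constant below $2\pi$, so $\mathrm{dist}(t/M,2\pi\mathbb Z)\gtrsim|t|/M$. Put $\alpha=\mathrm{dist}(k/M,2\pi\mathbb Z)$. If $M<100K$ or $n_0\alpha\le1$, then $n(k)=n_0$ works. Otherwise take the least $n$ with $n\alpha>1$. Then $n\alpha\in(1,\pi]$, and replacing $k$ by $t$ changes the phase by at most $1/100$.

Write $[u]$ for the nearest integer to $u$. The *filter* with center $u_0\in\mathcal I$ and nulls $z_1,\dots,z_l\in\mathcal I$, $l\le K$, is

$$
f(u)=\frac1{n_0}\sum_{i=0}^{n_0-1}e^{ji(u-[u_0])/M}\prod_{k=1}^l\big(e^{jn_ku/M}-e^{jn_kz_k/M}\big),\qquad n_k=n([u_0]-[z_k]).
$$

Its degree is less than $(K+1)n_0\le M$, so $f=f_v$ for some $v$. By construction,

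$$
\|v\|^2\lesssim\frac1M,\qquad|f(u)|\lesssim\prod_k\langle u-z_k\rangle\ \ (u\in\mathbb R),\qquad|f(u_0)|\gtrsim\prod_k\langle u_0-z_k\rangle.\tag{16}
$$

Expanding the product shows that $v$ lies in a space of dimension at most $2^K$ determined by the integers $[u_0],[z_1],\dots,[z_l]$. A *test space* is a sum of two such spaces. There are $\lesssim M^{2K+2}$ test spaces. Call one *near $x$* if each of its integers is within distance 2 of a node of $x$. Only boundedly many are near $x$.

Let $w_x(u)=\prod_k\langle u-x_k\rangle$. For the filter with center $y_k$ and nulls $x$, (16) gives

$$
v^*R_xv=\|v\|^2,\qquad v^*R_yv\ge\|v\|^2\big(1+c\rho\,w_x(y_k)^2\big).\tag{17}
$$

### 2. Concentration and outliers

Let $\mathsf W$ be the sample covariance of $T$ standard complex Gaussian vectors of dimension $p\le2^{K+1}\le T$. Then

$$
\Pr\{\Delta(\mathsf W,I)\ge s\}\lesssim e^{-cT\min(s,s^2)},\qquad\Pr\{\|\mathsf W\|\ge s\}\lesssim e^{-cTs}\ \ (s\ge2).\tag{18}
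$$

Bernstein's inequality, applied entrywise, proves all of this except the lower tail of $\lambda_{\min}(\mathsf W)$ for large $s$. For that tail, each diagonal entry of $\mathsf W^{-1}$ has the law of $T/G$, where $G\sim\mathrm{Gamma}(k,1)$ and $k=T-p+1\ge T/p$. Now use $\Pr(G\le t)\le(et/k)^k$ with $t=pTe^{-s}$.

Let $\hat R$ be the sample covariance of the data.

**Lemma 2.** $\Pr(\chi>1)\lesssim B_{\rm O}(c)$.

*Proof.* By exchangeability, we may assume $w_x(y_k)=1$ for some $k$. Take $v$ from (17), scaled to unit norm. Put $z=\rho/(1+\rho_*)$ and let $C_1$ be a large constant.

Suppose $z\ge C_1$. Since $v$ nulls all of $x$, the filtered signal of the copy equals the difference of the two filtered noises. Its energy is $\gtrsim T\rho\,\lambda_{\min}(\mathsf W)$, where $\mathsf W$ is the sample covariance of the copy's normalized waveforms. So either $\lambda_{\min}(\mathsf W)\le z^{-1/2}$, or one of the two noise sample covariances has norm $\gtrsim(1+\rho_*)\sqrt z$ on some test space. By (18) and $T\rho_*\ge\ln M$, the probability is

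$$
\lesssim z^{-cT}+M^{2K+2}e^{-cT(1+\rho_*)\sqrt z}\lesssim B_{\rm O}(c').
$$

Suppose $z<C_1$. If $C\ge2C_1$, then $\rho\ge C\rho_*$ forces $\rho\le2C_1$. By (17), on some test space $V$ either $\Delta_V(\hat R,R_x)$ or $\Delta_V(\hat R,R_y)$ is $\gtrsim\rho$. This has probability $\lesssim M^{2K+2}e^{-cT\rho^2}$. Since $T\rho^2\ge C^2\ln M$, this is $\lesssim B_{\rm O}(c')$ for large $C$. ∎

Let $\epsilon$ be the maximum of $\Delta_V(\hat R,R_x)$ over test spaces near $x$, and define $\epsilon'$ likewise for $y$. For $s\in2^{\mathbb Z}$, set

$$
\mathcal E_s=\{\chi\le1,\ \epsilon'\le\epsilon,\ s/2<\epsilon\le s\},\qquad p_s=e^{-cT\min(s,s^2)}.
$$

By (18), $\Pr(\mathcal E_s|x)\lesssim p_s$. By (15), Lemma 2 and exchangeability,

$$
\mathrm{MMSE}\lesssim B_{\rm O}(c)+M^{-2}\sum_s\mathbb E[\omega^2;\mathcal E_s].\tag{19}
$$

On $\mathcal E_s$, any test space built from centers and nulls among the $2K$ nodes is near both $x$ and $y$. On such a space $\Delta_V(R_x,R_y)\le2s$. In particular, (17) gives

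$$
w_x(y_k),\ w_y(x_k)\ \lesssim\ \tau_s:=\sigma(e^{2s}-1)^{1/2}\quad\text{for all }k.\tag{20}
$$

### 3. Counting clusters

The *profile* at a node $x_i$ is the list $e_1\le\dots\le e_K$ of the numbers

$$
\max\{\min(\omega,1/2),\ \langle x_i-x_k\rangle\},\qquad k=1,\dots,K,
$$

each rounded down to a power of two. Let $m\ge1$ be the number of entries below one, and put

$$
F_n=e_1\cdots e_n,\qquad Q_n=e_{n+1}\cdots e_K.
$$

A given profile requires a node with $m-1$ others within distances $2e_2,\dots,2e_m$. This condition on $x$ has probability $\lesssim M^{1-m}e_2\cdots e_m$. If $\omega\lesssim1$, then $\omega\asymp e_1$. In that case, the contribution of one profile to $\mathbb E[\omega^2;\mathcal E_s]$ is

$$
\lesssim p_sM^{1-m}e_1F_m.\tag{21}
$$

We use two summation rules, for $l\le K$:

$$
\sum_{u_1\le\dots\le u_l}\min\Big\{u_1^{1/2},\frac1{u_1\cdots u_l}\Big\}\lesssim1,\qquad
\sum_{e_1\le\dots\le e_l:\ F_l\le F}e_1F_l\lesssim F^{(l+1)/l}.\tag{22}
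$$

The variables range over any fixed geometric grid of ratio two. In the first sum every term is at most one. A term is at least $2^{-k}$ only if all $|\ln u_i|\lesssim k+1$, which leaves $O((k+1)^l)$ sequences. This proves the first rule. The second follows from it with $u_i=e_i/F^{1/l}$.

### 4. A bound for arbitrary powers

**Lemma 3.** For every $s$,

$$
\mathbb E[\omega^2;\mathcal E_s]\lesssim\sqrt{p_s}\Big(\sum_{m=1}^KM^{1-m}\tau_s^{(m+1)/m}+1\{K\ge3\}M\tau_s\Big).
$$

*Proof.* Suppose first that $\chi\ge\omega/(8K^2)$, so $\omega\lesssim1$. Some node is at distance $\gtrsim\omega$ from the whole other configuration. Take the profile at this node, or at its sorted partner if it is a $y$-node. Sorted partners are within $\omega$ of each other, so (20) gives $F_m\lesssim\tau_s$. Now (21) and (22) give the first term.

For $K\le2$ we have $\chi=\omega$, because the minima and the maxima of the two sets each differ by at most $\chi$. It remains to treat $K\ge3$ and $\chi<\omega/(8K^2)$.

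*A surplus node.* Start with the nodes on the side of the cut point where $x$ has more nodes than $y$. Split them at their longest gap, and keep a part that again has more $x$-nodes. Repeat until a single node $x_i$ remains. We claim that for every $t>0$,

$$
\#\{k\ne i:|x_k-x_i|\le2Kt\}\ \ge\ \#\{y\text{-nodes on this side within }t\text{ of }x_i\}.\tag{23}
$$

To see this, take the first retained block whose gaps are all at most $t$. Earlier splits were at gaps longer than $t$, so the block contains every node on this side within $t$ of $x_i$. Its diameter is at most $2Kt$, and it has more $x$-nodes than $y$-nodes. This proves (23).

Let $0=\alpha_0\le\dots\le\alpha_{K-1}$ and $\alpha_1'\le\dots\le\alpha_K'$ be the distances from $x_i$ to the nodes of $x$ and of $y$. Then $|\alpha_{l-1}-\alpha_l'|\le\omega$. Let $l_0<K$ count the $\alpha_l'$ below $\omega/(2K)$. The corresponding nodes lie on the same side as $x_i$. For $l\le l_0$, (23) gives $\alpha_l\lesssim\alpha_l'$. For $l>l_0$, we have $\alpha_{l-1}\lesssim\alpha_l'$. Hence

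$$
g_i(x):=\prod_{k\ne i}\langle x_i-x_k\rangle\lesssim\frac{w_y(x_i)}{\langle\alpha'_{l_0+1}\rangle}\lesssim\frac{\tau_s}{\langle\omega\rangle}.
$$

Let $x_{i'}$ be the nearest $x$-neighbor of $x_i$. Its distance is $\delta_x=\alpha_1\le2K\alpha_1'\le2K\chi$, so it lies on the same side and $\delta_x\lesssim1$. Let $y_k$ be the $y$-node nearest to $x_i$, which is also on that side. The triangle inequality gives $\delta_x\,g_k(y)\lesssim w_y(x_i)\lesssim\tau_s$.

The same argument applies to $y$ on the opposite side. It yields a distance $\delta_y$ and a node $x_{i''}$ on that side with $\delta_y\,g_{i''}(x)\lesssim\tau_s$.

*Probability of this pattern.* Round $\omega,\delta_x,\delta_y$ to powers of two $w,a,b$, and put $\tau=\tau_s/\langle w\rangle$. Then $x\in\mathcal A(a,b)$, the set of configurations having distinct indices $i,i',i''$ such that $x_{i''}$ is at distance $\gtrsim w$ from $x_i$ and $x_{i'}$, and

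$$
|x_i-x_{i'}|\lesssim a,\qquad\prod_{k\ne i,i'}\langle x_i-x_k\rangle\lesssim\frac\tau a,\qquad g_{i''}(x)\lesssim\frac\tau b.
$$

Likewise $y\in\mathcal A(b,a)$. With $\nu=1/(4K)$, we claim that

$$
\Pr\mathcal A(a,b)\lesssim\frac a{M\langle w\rangle^{1/2}}\,\langle\tau/a\rangle^{1-\nu}\langle\tau/b\rangle^{2\nu}.\tag{24}
$$

Apply Markov's inequality jointly to the two product conditions. Use exponent $1-\nu$ for the first if $a>\tau$, exponent $2\nu$ for the second if $b>\tau$, and exponent zero otherwise. The resulting integral is bounded as follows.

- The two factors of $g_{i''}$ involving $x_i$ and $x_{i'}$ each cost $\lesssim\langle w\rangle^{-2\nu}$.
- Integration over $x_{i'}$ then gives $\lesssim a/M$.
- Each of the other $K-3$ nodes is at distance $\gtrsim w$ from one of $x_i,x_{i''}$. Its factor is therefore $\lesssim\langle w\rangle^{-2\nu}$ times an integrable singularity of order $1-\nu$.
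- The remaining factor in $x_i-x_{i''}$ is also integrable.

Since $2\nu(K-1)\le1/2$, (24) follows.

The probability of $\mathcal E_s$ together with these rounded values is at most a constant times

$$
\min\{p_s\Pr\mathcal A(a,b),\ \Pr\mathcal A(b,a)\}\le\big(p_s\Pr\mathcal A(a,b)\Pr\mathcal A(b,a)\big)^{1/2}.
$$

Now $\sum_aa^{1/2}\langle\tau/a\rangle^{(1+\nu)/2}\lesssim\tau^{1/2}$. So the sum over $a,b$ is $\lesssim\sqrt{p_s}\,\tau_s\langle w\rangle^{-3/2}/M$. Multiplying by $w^2$ and summing over $w\lesssim M$ gives the second term. ∎

### 5. A sharper bound for equal powers

**Lemma 4.** Suppose all $\eta_k=\eta$. There are constants $s_0,C_*$ such that on $\mathcal E_s$ with $s\le s_0\min(1,\rho)$, we have $\omega<1/2$ and some profile satisfies

$$
F_n\le C_*s\max\Big\{e_n^n,\ \frac{\sigma e_n^{\lfloor n/2\rfloor}}{Q_n},\ \frac{\sigma^2}{Q_n^2}\Big\},\qquad n=1,\dots,K.\tag{25}
$$

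*Proof.* Let $\Upsilon$ be a large constant. Call $d\le1/\Upsilon$ a *gap scale* if no distance among the $2K$ nodes lies in $(d,\Upsilon d)$. By pigeonhole, $[d_0,\Upsilon^{2K^2}d_0]$ contains a gap scale whenever $d_0\le\Upsilon^{-2K^2-1}$. At a gap scale, the nodes split into groups of diameter at most $d$, separated by at least $\Upsilon d$.

*Moments of a group.* Fix a group with $n_x$ nodes of $x$ and $n_y$ nodes of $y$, and a node $u_0$ in it. Use the coordinate $\xi=(u-u_0)/d$. Let $\mu_l$ be the $l$-th power sum of its $x$-nodes minus that of its $y$-nodes. Let $Q_x,Q_y$ be the products of $\langle u_0-\cdot\rangle$ over the $x$-nodes and the $y$-nodes outside the group.

For $a\le n_x$, let $f$ be the filter centered at $u_0$ with nulls at the outside $x$-nodes and an $a$-fold null at $u_0$. Define $g$ likewise from $y$, with multiplicity $b\le n_y$. The entire function $f(u)\overline{g(\bar u)}$ vanishes at all outside nodes, and

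$$
f(u)\overline{g(\bar u)}=A\,\xi^{a+b}\sum_{i\ge0}\psi_i\xi^i,\qquad|A|\gtrsim d^{a+b}Q_xQ_y,\quad\psi_0=1,\quad|\psi_i|\lesssim\Upsilon^{-i}.
$$

The last bound is Cauchy's estimate on the disc $|u-u_0|\le\Upsilon d$. On that disc, each outside factor has bounded derivative, and its modulus at $u_0$ is $\gtrsim\Upsilon d$. So it is bounded after division by its value at $u_0$. The window and the normalized factors at $u_0$ are bounded as well. The constant does not depend on $\Upsilon$.

Let $v_f,v_g$ be the coefficient vectors. They lie in one test space with $\Delta_V(R_x,R_y)\le2s$, so

$$
|v_g^*(R_x-R_y)v_f|\lesssim s\,(v_f^*R_xv_f)^{1/2}(v_g^*R_yv_g)^{1/2}.
$$

By (16), $v_f^*R_xv_f\lesssim\eta(\sigma+d^aQ_x)^2$, and similarly for $g$. Dividing by $\eta|A|$ gives

$$
\Big|\sum_{i\ge0}\psi_i\mu_{a+b+i}\Big|\lesssim s\Big(1+\frac\sigma{d^aQ_x}\Big)\Big(1+\frac\sigma{d^bQ_y}\Big).\tag{26}
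$$

*Groups at unit scale are balanced.* Take a gap scale $d\asymp1$ and $a=b=0$. If $n_x\ne n_y$, then $|\mu_0|\ge1$ and $|\mu_l|\le2K$. For large $\Upsilon$, the left side of (26) is then at least $1/2$. The right side is $\lesssim s(1+\sigma)^2\lesssim s_0$, a contradiction for small $s_0$. So every group is balanced, and $\omega\le d<1/2$.

*Smaller scales.* Let $u_0=x_{(k)}$ attain $\omega$, take the profile at $u_0$, and let $d\ge\omega$ be any gap scale. Sorted partners lie in the same group, so $n_x=n_y=:n_d$ and $Q_x\asymp Q_y$. Let $P_x,P_y$ be the monic polynomials in $\xi$ whose roots are the group's $x$-nodes and $y$-nodes. Put $t=\max_{1\le l\le n_d}|\mu_l|$.

By Newton's identities, $|P_x-P_y|\lesssim t$ on $|\xi|\le2$. Integrating $\xi^l(P_x'/P_x-P_y'/P_y)$ over $|\xi|=2$ then gives $|\mu_l|\lesssim2^lt$ for all $l$. Choose $l\le n_d$ attaining $t$, and take $a=\lfloor l/2\rfloor$, $b=\lceil l/2\rceil$. For large $\Upsilon$ the left side of (26) is at least $t/2$. With $\Pi=d^{n_d}Q_x$, we obtain

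$$
t\,\Pi\lesssim s\big(\Pi+\sigma d^{\lfloor n_d/2\rfloor}+\sigma^2d^{n_d}/\Pi\big).\tag{27}
$$

Let $\xi_0$ be the cut point in this coordinate. The polynomials $P_x,P_y$ have different numbers of roots in $\{|\xi|<2,\ \mathrm{Re}\,\xi<\xi_0\}$. By Rouché's theorem, $|P_x-P_y|\ge|P_x|$ somewhere on its boundary. All roots lie in $[-1,1]$, so $|P_x|\gtrsim|P_x(\xi_0)|$ on that boundary. The distance from the cut point to each $x_i$ is $\gtrsim\max(\omega,|x_i-u_0|)$. Therefore $t\,\Pi\gtrsim F_K$.

Finally, fix $n$. Choose a gap scale $d\asymp e_n$ with $d\ge2e_n$ if $e_n$ is small enough, and use the unit gap scale above otherwise. In the first case $n_d\ge n$. In both cases,

$$
\Pi\asymp\prod_k\max(d,e_k)\asymp e_n^nQ_n,\qquad d^{n_d}\lesssim e_n^n,\qquad d^{\lfloor n_d/2\rfloor}\lesssim e_n^{\lfloor n/2\rfloor}.
$$

Substituting in (27) and dividing by $Q_n$ gives (25). ∎

**Lemma 5.** Suppose $\sigma\le1$ and $C_*s<1$. The profiles that satisfy (25) and have a given $m$ obey

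$$
\sum e_1F_m\lesssim\sum_{r=1}^ms^{(r+1)/r}\sigma^{2(m+1)/\nu_{m,r}}.
$$

*Proof.* Let $n\le m$ be the largest index such that $F_i>C_*se_i^i$ for all $i\le n$. It exists because $F_1=e_1$. If $n<m$, maximality gives $F_n\lesssim se_{n+1}^n$.

For even $i\le n$, the middle entry in (25) is the geometric mean of the other two. Hence $F_i\lesssim s\sigma^2/Q_i^2$ for these $i$. At $i=n$ one of three cases holds, and each defines an index $r$ and a scale $D$:

1. $F_n\lesssim s\sigma^2/Q_n^2$. Put $r=n$ and $D^{2m-r}=\sigma^2$.
2. $n=1$ and $F_1\lesssim s\sigma/Q_1$. Put $r=1$ and $D^{2m}=\sigma^2$.
3. $n\ge3$ is odd and $F_n\lesssim s\sigma e_n^{(n-1)/2}/Q_n$. Put $r=n-1$ and $D^{2m-r}=\sigma^2$.

In each case $D\le\sigma^{2/\nu_{m,r}}$. If $r=m$, then $F_m\lesssim sD^m$, and (22) gives the required term.

Otherwise put $u_i=e_{r+i}/D$ for $1\le i\le m-r$, and $q=\prod_iu_i$, so that $Q_r=D^{m-r}q$. The inequalities above give $F_r\lesssim sD^r\Phi$, where in the three cases

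$$
\Phi=\min\{q^{-2},u_1^r\},\qquad\Phi=\min\{q^{-1},u_1\},\qquad\Phi=\min\Big\{q^{-2},\frac{u_1^{r/2}}q,\frac{u_2^{r+1}}{u_1}\Big\}.
$$

In case 3 the last entry is omitted if $n=m$. Summing over $e_1,\dots,e_r$ by the second rule in (22) leaves

$$
s^{(r+1)/r}D^{m+1}\sum_uq\,\Phi^{1+1/r}.
$$

If $q\ge1$, the first entry of $\Phi$ gives $q\Phi^{1+1/r}\le1/q$. If $u_1\le1$, then $q\Phi^{1+1/r}\le u_1^{1/2}$, for the following reasons.

- In case 1, $q\Phi\le u_1^{r/2}$ and $\Phi\le1$.
- In case 2, $q\Phi^2\le u_1$.
- In case 3, $q\Phi\le u_1^{r/2}$ and $\Phi\le1/u_1$. The latter follows from the last entry if $n<m$ and $u_2\le1$. Otherwise $q\ge u_1$, and it follows from the middle entry. Finally, $r/2-1/r\ge1/2$.

Thus $q\Phi^{1+1/r}\le\min\{u_1^{1/2},1/q\}$ always. The first rule in (22) completes the proof. ∎

### 6. Completion of the proof

Decrease $s_0$ so that $C_*s_0<1$. For $T\ge T_0$ and $a\in[1/2,2]$, summation over $s\in2^{\mathbb Z}$ gives

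$$
\sum_s\sqrt{p_s}\,(e^{2s}-1)^a\lesssim T^{-a/2},\qquad\sum_{s>s_0}\sqrt{p_s}\,(e^{2s}-1)^a\lesssim e^{-cT}.\tag{28}
$$

Inserting Lemma 3 in (19) and using (28) proves (11). Since $T\rho^2\gtrsim1$, the last term of (11) dominates the sum over $m$ when $K\ge3$. This proves the upper bound in (b).

For (a), suppose first that $\rho\ge1$, so $T_e\asymp T$. By (21), (28) and Lemmas 4 and 5, the terms of (19) with $s\le s_0$ contribute $\lesssim\sum_{m,r}B_{m,r}$. By Lemma 3 and (28), those with $s>s_0$ contribute

$$
\lesssim e^{-cT}\Big(\sum_m\frac{\sigma^{(m+1)/m}}{M^{m+1}}+1\{K\ge3\}\frac\sigma M\Big)\lesssim\sum_mB_{m,1}+1\{K\ge3\}B_{\rm S}(c).
$$

Now suppose $\rho<1$, so $T_e\asymp T\rho^2$. For $s\le s_0\rho$, (25) with $n=m$ gives $F_m\lesssim s\sigma^2$. By (21), (22) and (28), these terms contribute

$$
\lesssim\sum_mM^{-(m+1)}(T\rho^2)^{-(m+1)/(2m)}\asymp\sum_mB_{m,m}.
$$

By (18), the events with $s>s_0\rho$ have total probability $\lesssim e^{-cT\rho^2}\le B_{\rm O}(c)$, and $\omega\lesssim M$ always. This proves the upper bound in (a). ∎
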